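\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Axiom}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Inconsistency indices for pairwise comparisons: a representation theorem and a characterization of Saaty's ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
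\end{center}

{\small\noindent
Many indices measure the inconsistency of pairwise comparisons, and axioms have mostly been used to discard some of them. In this paper we derive the indices from axioms, without assuming a functional form. We consider continuous indices which are defined on positive reciprocal matrices of all orders and recognize the consistent ones. We impose two ordinal axioms: larger errors along cycles do not reduce inconsistency, and a common independent attribute does not affect the comparison of two matrices. We prove that these axioms hold if and only if the index ranks the matrices of each order as a mixture of explicit elementary indices does, and that the mixture is unique. Saaty's index, the Geometric Consistency Index, and the indices of Pel\'aez--Lamata and Koczkodaj all correspond to elementary indices. A third ordinal axiom leaves only Saaty's index, up to an exponent applied to the scale, the Geometric Consistency Index, and weighted sums of worst cycle errors. One prescribed tie between two matrices of order eight then singles out Saaty's ranking.}

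\section{Introduction}

A decision maker who compares alternatives two at a time seldom gives judgments that agree with each other. Methods such as the Analytic Hierarchy Process \citep{Saaty1977} therefore rely on an inconsistency index to decide whether the judgments can be trusted. Dozens of indices are available, and they can disagree on which of two decision makers is the more consistent.

\citet{BF2015} proposed five axioms with the aim of characterizing inconsistency indices. They proved that Saaty's index $CI$, the Geometric Consistency Index $GCI$ and the index $CI^*$ of Pel\'aez and Lamata satisfy them, while four other indices do not. Further axioms were suggested by \citet{KS2014}, \citet{Brunelli2017} and \citet{KU2018}. Later, \citet{BF2019} studied the indices which aggregate the inconsistencies of triads, \citet{BF2024} introduced a Pareto principle, and \citet{OS2026} proposed a condition of size independence. These properties serve as tests, and each system admits a wide class of functions. The survey by \citet{Pant2024} records only two characterizations. \citet{Csato2019} characterized the natural ranking of matrices of order three, on which most indices agree. \citet{Csato2018} characterized the ranking induced by Koczkodaj's index, using axioms which make a matrix exactly as inconsistent as its worst triad. To our knowledge, no characterization of Saaty's ranking beyond order three has been published, and neither has a system of axioms from which the main indices can be derived together.

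In this paper we provide both. We work with continuous indices which are defined for all orders and recognize consistency. Theorem~\ref{th:rep} describes all such indices which satisfy two new ordinal axioms, cycle dominance and independence of a common attribute. They rank matrices as mixtures of elementary indices do, and the three indices which passed the test of Brunelli and Fedrizzi correspond to extreme points of the set of mixtures, as does Koczkodaj's. The extreme points have two parameters. One is the length of a cycle, and the other is the exponent $b$ of the transformation $a_{ij}\mapsto a_{ij}^b$ in the third axiom of Brunelli and Fedrizzi. Theorem~\ref{th:three} shows that a third new axiom leaves three types of indices. Theorem~\ref{th:saaty} separates the rankings of $CI$ and $GCI$ from the others by simple further conditions.

The plan of the existence proof in Theorem~\ref{th:rep}, a dominance result obtained by adding a common random variable followed by a duality argument, is due to \citet{Mu2024}. They used it to show that monotone additive statistics of bounded random variables are mixtures of normalized cumulant generating functions; see also \citet{Goovaerts2004}, \citet{AubrunNechita2009} and \citet{Fritz2020}. Their theorem does not apply here. Our random variables are symmetric and are compared through their absolute values, the added variable must come from a finite reciprocal matrix, and one matrix must work for infinitely many cycle lengths.

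The paper is organized as follows. Section~\ref{sec:prel} fixes the notation and Section~\ref{sec:ind} defines the indices. Section~\ref{sec:ax} presents the axioms, Section~\ref{sec:res} contains the theorems and Section~\ref{sec:disc} discusses their scope. The longer proofs are collected in the appendix.

\section{Preliminaries}
\label{sec:prel}

A \emph{pairwise comparison matrix} of order $n\geq3$ is a matrix $\bA=(a_{ij})_{n\times n}$ with $a_{ij}>0$ and $a_{ij}a_{ji}=1$ for all $i,j$. It is \emph{consistent} if $a_{ij}a_{jl}=a_{il}$ for all $i,j,l$. We write $\mathcal{A}_n$ for the set of pairwise comparison matrices of order $n$, and $\mathcal{A}=\bigcup_{n\geq3}\mathcal{A}_n$. The matrix of order $n$ with all entries equal to one is $\bJ_n$. For $b>0$ we put $\bA(b)=(a_{ij}^b)$, whereas $\bA^k$ is the ordinary matrix power. The Kronecker product $\bA\otimes\bC$ has entry $a_{ij}c_{rs}$ in row $(i,r)$ and column $(j,s)$, and is again a pairwise comparison matrix. The Kronecker product of $m$ copies of $\bA$ is $\bA^{\otimes m}$.

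For $k\geq3$, a \emph{$k$-cycle} is a sequence $c=(i_1,\dots,i_k)\in\{1,\dots,n\}^k$, with repetitions allowed. Its \emph{error} is
\[
e_{\bA}(c)=\ln\left(a_{i_1i_2}a_{i_2i_3}\cdots a_{i_ki_1}\right).
\]
It measures the disagreement between the direct comparison of $i_1$ with $i_k$ and their indirect comparison through $i_2,\dots,i_{k-1}$. Let $X_k(\bA)$ be the error of a uniformly random $k$-cycle. Reversing a cycle changes the sign of its error, so $X_k(\bA)$ is symmetric. Moreover,
\begin{equation}
\label{eq:mgf}
\Ex\, e^{bX_k(\bA)}=n^{-k}\tr\left(\bA(b)^k\right),
\end{equation}
and $X_k(\bA\otimes\bC)$ is distributed as the sum of independent copies of $X_k(\bA)$ and $X_k(\bC)$.

An \emph{inconsistency index} is a function $I:\mathcal{A}\to\mathbb{R}$. Two indices are \emph{equivalent} if they induce the same ranking on $\mathcal{A}_n$ for every $n$. For instance, Saaty's Consistency Index and Consistency Ratio are equivalent.

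\section{Inconsistency indices}
\label{sec:ind}

Let $\lambda_{\max}(\bA)$ be the Perron eigenvalue of $\bA\in\mathcal{A}_n$, let $w_i=(\prod_j a_{ij})^{1/n}$, and put $r_{ij}=\ln(a_{ij}w_j/w_i)$. The matrix $\bR_{\bA}=(r_{ij})$ is skew-symmetric and has zero row sums.

\begin{definition}[Classical indices]
The indices of \citet{Saaty1977}, of \citet{CW1985} and \citet{AM2003}, of \citet{PL2003}, and of \citet{Koczkodaj1993} are, respectively,
\begin{align*}
CI(\bA)&=\frac{\lambda_{\max}(\bA)-n}{n-1}, &
GCI(\bA)&=\frac{2}{(n-1)(n-2)}\sum_{i<j}r_{ij}^2,\\
CI^*(\bA)&=\binom{n}{3}^{-1}\sum_{i<j<l}\bigl(2\cosh e_{\bA}(i,j,l)-2\bigr), &
KI(\bA)&=1-\exp\Bigl(-\max_{i,j,l}|e_{\bA}(i,j,l)|\Bigr).
\end{align*}
\end{definition}

We embed them in one family. Let $K=\{3,4,\dots\}\cup\{\infty\}$.

\begin{definition}[Elementary indices]
For $\bA\in\mathcal{A}_n$ and finite $k\geq3$, put
\begin{align*}
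\Lambda_k(\bA)&=\frac1k\ln\frac{\tr(\bA^k)}{n^k}, &
M_k(\bA)&=\frac1k\max X_k(\bA), &
V(\bA)&=\frac{1}{2n^2}\sum_{i,j}r_{ij}^2,\\
\Lambda_\infty(\bA)&=\ln\frac{\lambda_{\max}(\bA)}{n}, &
M_\infty(\bA)&=\sup_{3\leq k<\infty}M_k(\bA).
\end{align*}
The elementary indices are $V$, $M_k$ and $\bA\mapsto\Lambda_k(\bA(b))$, for $k\in K$ and $b>0$.
\end{definition}

Since $\tr(\bA^3)=n^3+3\binom n3CI^*(\bA)$, one has
\begin{equation}
\label{eq:classical}
CI=\frac{n(e^{\Lambda_\infty}-1)}{n-1},\quad
GCI=\frac{2n^2V}{(n-1)(n-2)},\quad
CI^*=\frac{2n^2(e^{3\Lambda_3}-1)}{(n-1)(n-2)},\quad
KI=1-e^{-3M_3}.
\end{equation}
Thus each classical index is equivalent to an elementary one. The index $M_\infty$ is the logarithm of the max-eigenvalue studied by \citet{Elsner2004}.

\begin{definition}[Mixtures]
Let $\psi(b)=\min\{b,b^2\}$. A mixture is an index of the form
\begin{equation}
\label{eq:mix}
L(\bA)=\gamma V(\bA)+\sum_{k\in K}\left(\beta_kM_k(\bA)+\int_0^\infty\Lambda_k(\bA(b))\,d\mu_k(b)\right),
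\end{equation}
where the parameters are numbers $\gamma,\beta_k\geq0$ and nonnegative Borel measures $\mu_k$ on $(0,\infty)$ with
\begin{equation}
\label{eq:norm}
\gamma+\sum_{k\in K}\left(\beta_k+\int_0^\infty\psi\,d\mu_k\right)=1.
\end{equation}
\end{definition}

Proposition~\ref{pr:profile} below shows that (\ref{eq:mix}) is always finite.

\section{Axioms}
\label{sec:ax}

We first recall axioms A1--A5 of \citet{BF2015} and axiom A6 of \citet{Brunelli2017}.
\begin{description}
\item[A1] There is $\nu\in\mathbb{R}$ such that $I(\bA)=\nu$ if and only if $\bA$ is consistent.
\item[A2] $I$ is invariant under permutations of the alternatives.
\item[A3] $I(\bA(b))\geq I(\bA)$ for all $b>1$.
\item[A4] If an entry of a consistent matrix and its reciprocal are raised to the power $\delta$, then the index is non-decreasing in $\delta$ for $\delta>1$ and non-increasing for $\delta<1$.
\item[A5] $I$ is continuous on each $\mathcal{A}_n$.
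\item[A6] $I(\bA^{\mathrm T})=I(\bA)$.
\end{description}
We keep A1 and A5 as regularity conditions and introduce three new axioms. They are ordinal, and they only compare values of the index on matrices of equal order.

\subsection*{Axiom 7: Cycle dominance}

Let $\bA,\bB\in\mathcal{A}_n$. We say that $\bA$ \emph{dominates} $\bB$ \emph{at length $k$} if there is a permutation $\pi$ of the set of $k$-cycles such that $|e_{\bA}(\pi(c))|\geq|e_{\bB}(c)|$ for all $c$. By sorting the errors, one sees that this means
\begin{equation}
\label{eq:dom}
\Pb(|X_k(\bA)|>t)\geq\Pb(|X_k(\bB)|>t)\qquad\forall t\geq0,
\end{equation}
which is the peakedness order of \citet{Birnbaum1948}. We say that $\bA$ \emph{dominates} $\bB$ if this holds at every finite length $k\geq3$. Every contradiction in $\bB$ is then matched by one in $\bA$ which has the same length and is at least as serious.

\begin{property}
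An index $I$ satisfies A7 if $I(\bA)\geq I(\bB)$ whenever $\bA$ dominates $\bB$.
\end{property}

The use of a Pareto principle in this context goes back to \citet{BF2024}. Since A7 applies only when all lengths agree, it is satisfied by every symmetric non-decreasing function of the absolute errors of the triads.

\begin{proposition}
\label{pr:old}
Axiom A7 implies A2, A3, A4 and A6.
\end{proposition}
\begin{proof}
A permutation of the alternatives permutes the cycles. Passing to $\bA(b)$ multiplies all errors by $b$, and transposition multiplies them by $-1$. In A4, the error of each cycle is $\delta-1$ times a number which does not depend on $\delta$.
\end{proof}

\subsection*{Axiom 8: Independence of a common attribute}

Suppose that alternatives are described by two attributes, which are judged separately in matrices $\bA$ and $\bC$. If the judgments are combined multiplicatively, the composite alternatives are compared by $\bA\otimes\bC$. When two decision makers agree on the second attribute, the first should decide which of them is the more inconsistent.

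\begin{property}
An index $I$ satisfies A8 if, for all $\bA,\bB$ of the same order and all $\bC\in\mathcal{A}$,
\[
I(\bA)\geq I(\bB)\iff I(\bA\otimes\bC)\geq I(\bB\otimes\bC).
\]
\end{property}

\begin{example}
Two experts compare four sites for a plant, giving $\bA$ and $\bB$, and share a matrix $\bC$ on three technologies. If the first expert is the more inconsistent on the sites, A8 requires that she also be the more inconsistent on the twelve combinations of a site and a technology.
\end{example}

\subsection*{Axiom 9: Independence of a neutral alternative}

We call $\bA$ \emph{homogeneous} if, for all $i,j$, some permutation of the alternatives sends $i$ to $j$ and leaves $\bA$ unchanged. All alternatives then play the same role, and every anonymous method gives them equal priorities. A new alternative which is judged indifferent to each of them agrees with these priorities. Let $\bA^+$ be obtained by adding such an alternative, that is, by bordering $\bA$ with a row and a column of ones.

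\begin{property}
An index $I$ satisfies A9 if, for all homogeneous $\bA,\bB$ of the same order,
\[
I(\bA)=I(\bB)\ \Longrightarrow\ I(\bA^+)=I(\bB^+).
\]
\end{property}

\begin{example}
\label{ex:cyclic}
The simplest inconsistent homogeneous matrix is the cyclic triad $\bC_x$, $x>0$:
\[
\bC_x=\begin{pmatrix}1&e^x&e^{-x}\\ e^{-x}&1&e^x\\ e^x&e^{-x}&1\end{pmatrix},
\qquad
\bC_x^+=\begin{pmatrix}1&e^x&e^{-x}&1\\ e^{-x}&1&e^x&1\\ e^x&e^{-x}&1&1\\1&1&1&1\end{pmatrix}.
\]
The class of homogeneous matrices contains every $\bJ_n$ and is closed under Kronecker products and under $\bA\mapsto\bA(b)$.
\end{example}

\subsection{Logical consistency and independence}

The following statement is proved in the appendix with the results of the next section.

\begin{proposition}
\label{pr:indep}
Axioms A1, A5, A7, A8 and A9 are logically consistent. None of A1, A7, A8 and A9 follows from the other three together with A5.
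\end{proposition}

\section{On the characterization of the indices}
\label{sec:res}

We begin with the representation theorem.

\begin{theorem}
\label{th:rep}
Let $I:\mathcal{A}\to\mathbb{R}$ satisfy A1 and A5. Then $I$ satisfies A7 and A8 if and only if it is equivalent to a mixture (\ref{eq:mix}). The parameters of this mixture are uniquely determined by $I$.
\end{theorem}

The proof uses three propositions, which are proved in the appendix. Give $K$ and $[0,\infty]$ their usual compact topologies and put $\Omega=K\times[0,\infty]$. The \emph{profile} of $\bA$ is the function on $\Omega$ defined by
\[
\Phi_{\bA}(k,0)=V(\bA),\qquad
\Phi_{\bA}(k,b)=\frac{\Lambda_k(\bA(b))}{\psi(b)}\quad(0<b<\infty),\qquad
\Phi_{\bA}(k,\infty)=M_k(\bA).
\]
The mixtures are exactly the indices $\bA\mapsto\int_\Omega\Phi_{\bA}\,d\omega$, where $\omega$ is a Borel probability measure on $\Omega$. Inequalities between profiles, including strict ones, are meant at every point of $\Omega$.

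\begin{proposition}
\label{pr:profile}
Profiles have the following properties.
\begin{enumerate}
\item[(i)] $\Phi_{\bA}(k,b)$ is jointly continuous on $\mathcal{A}_n\times\Omega$.
\item[(ii)] $\Phi_{\bA}=0$ if $\bA$ is consistent, and $\Phi_{\bA}>0$ otherwise.
\item[(iii)] $\Phi_{\bA\otimes\bB}=\Phi_{\bA}+\Phi_{\bB}$, and $\Phi_{\bA(s)}\geq s\,\Phi_{\bA}$ for $s\geq1$.
\item[(iv)] If $\bA$ dominates $\bB$, then $\Phi_{\bA}\geq\Phi_{\bB}$.
\end{enumerate}
\end{proposition}

By integration, every mixture has the corresponding properties. The central step is a partial converse of (iv).

\begin{proposition}
\label{pr:cat}
Let $\bA,\bB\in\mathcal{A}_n$, and suppose that the logarithms of all their entries are integer multiples of some $h>0$. If $\Phi_{\bA}>\Phi_{\bB}$, then there is $\bC\in\mathcal{A}$ such that $\bA\otimes\bC$ dominates $\bB\otimes\bC$. If the strict inequality is only assumed on $\{3\}\times[0,\infty]$, then the conclusion holds at length three.
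\end{proposition}

\begin{proposition}
\label{pr:unique}
Let $L$ and $L'$ be mixtures.
\begin{enumerate}
\item[(i)] If $L(\bA)=L(\bB)$ implies $L'(\bA)=L'(\bB)$ for all $\bA,\bB$ of the same order, then $L=cL'$ for some $c>0$. This remains true if hypothesis and conclusion are both restricted to homogeneous matrices.
\item[(ii)] If $L=cL'$ on $\mathcal{A}$, then $c=1$, and $L$ and $L'$ have the same parameters.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:rep}]
Mixtures satisfy A7 and A8 by Proposition~\ref{pr:profile}, and these axioms are preserved under equivalence. Uniqueness follows from Proposition~\ref{pr:unique}. It remains to construct a mixture for an index $I$ satisfying A1, A5, A7 and A8.

For $\bA\in\mathcal{A}_n$ and $\bB\in\mathcal{A}_m$, write $\bA\succeq\bB$ if $I(\bA\otimes\bJ_m)\geq I(\bB\otimes\bJ_n)$. For $n=m$ this means $I(\bA)\geq I(\bB)$, by A8. Kronecker factors can be reordered by Proposition~\ref{pr:old}, and common factors can be inserted or cancelled by A8. Hence, if $\bA\succeq\bB\succeq\bC$ with $\bC\in\mathcal{A}_l$, then
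\[
I(\bA\otimes\bJ_m\otimes\bJ_l)\geq I(\bB\otimes\bJ_n\otimes\bJ_l)\geq I(\bC\otimes\bJ_n\otimes\bJ_m),
\]
and cancelling $\bJ_m$ shows that $\succeq$ is transitive. For the same reasons $\succeq$ is preserved by a common factor. Consequently $\bA\succeq\bB$ and $\bA'\succeq\bB'$ imply $\bA\otimes\bA'\succeq\bB\otimes\bB'$. Fix an inconsistent $\bU\in\mathcal{A}_3$. Axioms A7 and A1 give $I(\bU)>I(\bJ_3)$, so by A8
\begin{equation}
\label{eq:strict}
\bA\succeq\bA\otimes\bU\quad\text{holds for no }\bA.
\end{equation}

We claim that $\Phi_{\bA}>\Phi_{\bB}$ implies $\bA\succeq\bB$. Factors $\bJ_m$ do not change profiles, so we may assume that the orders are equal. Round the logarithms of the entries above the diagonal to the nearest multiples of $h$ and complete by reciprocity, obtaining $\bA_h$ and $\bB_h$. For small $h$ we have $\Phi_{\bA_h}>\Phi_{\bB_h}$, by Proposition~\ref{pr:profile}(i) and the compactness of $\Omega$. Proposition~\ref{pr:cat}, A7 and A8 give $I(\bA_h)\geq I(\bB_h)$, and the claim follows from A5 as $h\to0$.

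In the Banach space $C(\Omega)$, consider the convex cone of finite nonnegative combinations of the functions $\Phi_{\bA}-\Phi_{\bB}$ with $\bA\succeq\bB$. Suppose that it contains a strictly negative function. By compactness the coefficients can be taken rational, and after scaling they are integers. Taking Kronecker products, we obtain $\bA\succeq\bB$ with $\Phi_{\bA}<\Phi_{\bB}$. For large $N$ we have $N\Phi_{\bB}>N\Phi_{\bA}+\Phi_{\bU}$, so the claim gives
\[
\bA^{\otimes N}\succeq\bB^{\otimes N}\succeq\bA^{\otimes N}\otimes\bU,
\]
contrary to (\ref{eq:strict}). The cone is therefore disjoint from the open convex cone of strictly negative functions. By the Hahn--Banach theorem, some continuous linear functional is nonnegative on the first cone and negative on the second. It is positive and nonzero, so by the Riesz theorem it is a positive multiple of integration against a probability measure. The corresponding mixture $L$ satisfies, for matrices of the same order,
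\begin{equation}
\label{eq:half}
I(\bA)\geq I(\bB)\ \Longrightarrow\ L(\bA)\geq L(\bB).
\end{equation}

Conversely, let $L(\bA)\geq L(\bB)$. If $\bA$ is consistent, then so is $\bB$, and $I(\bA)=I(\bB)$ by A1. Otherwise $L(\bA(s))\geq sL(\bA)>L(\bB)$ for every $s>1$. By (\ref{eq:half}) we get $I(\bA(s))>I(\bB)$, and A5 gives $I(\bA)\geq I(\bB)$.
\end{proof}

By uniqueness, the extreme points of the convex set of mixtures are precisely the elementary indices, normalized by (\ref{eq:norm}). Axiom A9 eliminates most mixtures, as the next theorem shows. Its proof is in the appendix.

\begin{theorem}
\label{th:three}
Let $I:\mathcal{A}\to\mathbb{R}$ satisfy A1 and A5. Then $I$ satisfies A7, A8 and A9 if and only if it is equivalent to one of the following indices:
\begin{enumerate}
\item[(a)] $\bA\mapsto CI(\bA(b))$, for some $b>0$;
\item[(b)] $GCI$;
\item[(c)] $\sum_{k\in K}\beta_kM_k$, for some $\beta_k\geq0$ with $\sum_k\beta_k=1$.
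\end{enumerate}
\end{theorem}

The exponent in (a) cannot be avoided. It corresponds to the unit of the logarithmic scale of judgments, and all the axioms are preserved when $I$ is replaced by $\bA\mapsto I(\bA(b))$. One calibration is enough to fix it. For $y>1$, let $\bE_y$ be obtained from $\bJ_8$ by setting $a_{12}=y$, and let $\bF_y$ be obtained from $\bJ_8$ by setting $a_{13}=a_{14}=a_{23}=a_{24}=y$, with the reciprocal entries changed accordingly.

\begin{theorem}
\label{th:saaty}
Let $I:\mathcal{A}\to\mathbb{R}$ satisfy A1 and A5.
\begin{enumerate}
\item[(i)] $I$ is equivalent to Saaty's index $CI$ if and only if it satisfies A7--A9 and $I(\bE_3)=I(\bF_2)$.
\item[(ii)] $I$ is equivalent to $GCI$ if and only if it satisfies A7--A9, $I(\bF_2)>I(\bE_2)$, and $I$ is equivalent to $\bA\mapsto I(\bA(s))$ for every $s>0$.
\item[(iii)] $I$ is equivalent to $GCI$ or to $KI$ if and only if it satisfies A8 and A9, and $I(\bA)\geq I(\bB)$ whenever $\bA$ dominates $\bB$ at length three.
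\end{enumerate}
\end{theorem}

\begin{proof}
In $\bE_y$ and $\bF_y$ the alternatives form three groups, of sizes $(n_1,n_2,n_3)=(1,1,6)$ and $(2,2,4)$ respectively. Members of the first group are preferred to those of the second with intensity $y$, and all other comparisons express indifference. We examine the three types of Theorem~\ref{th:three}.

The two matrices have the same set of errors at each length. An index of type (c) thus takes the same value $c\ln y$ on both, with $c>0$, and violates the conditions in (i) and (ii).

Each matrix has $n_1n_2n_3$ inconsistent triads, with absolute error $\ln y$. Since $6V=\Ex X_3^2$ by (\ref{eq:var}) in the appendix, $GCI$ is proportional to $n_1n_2n_3\ln^2y$. Restricting the eigenvalue problem to vectors which are constant on the groups gives
\[
\lambda_{\max}^2(\lambda_{\max}-8)=n_1n_2n_3\,(y+y^{-1}-2).
\]
The product $n_1n_2n_3$ equals $6$ for $\bE_y$ and $16$ for $\bF_y$. Hence $CI(\bE_3(b))=CI(\bF_2(b))$ if and only if
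\[
g(b):=\frac{\sinh(b\ln3/2)}{\sinh(b\ln2/2)}=\sqrt{8/3}.
\]
This holds for $b=1$, and $g$ is strictly increasing because $u\coth u$ is strictly increasing for $u>0$. So $b=1$ is the only solution. Also $\ln3/\ln2=g(0^+)<\sqrt{8/3}$, so $GCI$ does not tie $\bE_3$ and $\bF_2$. This proves (i).

An index of type (a) ties $\bE_3(1/b)$ with $\bF_2(1/b)$, but not $\bE_3(2/b)$ with $\bF_2(2/b)$, so it violates the last condition in (ii). Since $GCI(\bA(s))=s^2GCI(\bA)$ and $GCI(\bF_2)>GCI(\bE_2)$, (ii) follows.

Both $V=\Ex X_3^2/6$ and $M_3$ satisfy the conditions in (iii). Conversely, these conditions imply A7. By the last sentence of Proposition~\ref{pr:cat}, the construction in the proof of Theorem~\ref{th:rep} also works with $\{3\}\times[0,\infty]$ in place of $\Omega$. The unique mixture equivalent to $I$ therefore has $\beta_k=0$ and $\mu_k=0$ for $k\neq3$. By Theorem~\ref{th:three} it is $V$ or $M_3$.
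\end{proof}

Table~\ref{tab:summary} shows the place of the classical indices.

\begin{table}[htbp]
\centering\small
\begin{tabular}{l|ccc|cc}
 & A7 & A8 & A9 & length $k$ & exponent $b$\\ \hline
$CI$   & Y & Y & Y & $\infty$ & $1$\\
$GCI$  & Y & Y & Y & any & $0$\\
$CI^*$ & Y & Y & N & $3$ & $1$\\
$KI$   & Y & Y & Y & $3$ & $\infty$
\end{tabular}
\caption{Satisfaction of the new axioms (Y = yes, N = no), and the point $(k,b)\in\Omega$ for which the index is equivalent to $\bA\mapsto\Phi_{\bA}(k,b)$}
\label{tab:summary}
\end{table}

\section{Discussion and Future Research}
\label{sec:disc}

Theorem~\ref{th:rep} tells us when the choice of an index is immaterial. For $\bA,\bB\in\mathcal{A}_n$, all indices satisfying A1, A5, A7 and A8 agree that $I(\bA)\geq I(\bB)$ if and only if $\tr(\bA(b)^k)\geq\tr(\bB(b)^k)$ for all $k\geq3$ and $b>0$. Indeed, by continuity this condition is equivalent to $\Phi_{\bA}\geq\Phi_{\bB}$.

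\citet{BF2015} asked how inconsistency indices are related to methods for deriving priorities. None of our axioms involves a priority vector, and yet types (a) and (b) of Theorem~\ref{th:three} are the indices attached to the eigenvector method and to the geometric mean method, while type (c) contains the index of the max-eigenvector method. These three methods are known to be linked by the exponent $b$ \citep{Tran2016}.

The results have three limitations. First, they determine rankings at each order and do not provide acceptance thresholds. Second, the proofs use matrices of arbitrarily large order with unrestricted positive entries, so it would be useful to know how closely a ranking is determined when the axioms are imposed only up to a given order. Third, we do not know whether A5 follows from the other assumptions of Theorem~\ref{th:rep}.

\subsection{Conclusions}

For continuous indices which recognize consistency, cycle dominance and independence of a common attribute reduce the choice of an index, up to equivalence, to the choice of weights on cycle lengths and exponents. If independence of a neutral alternative is also accepted, then either only the worst errors count, or the ranking is that of the Geometric Consistency Index, or it is that of Saaty's index for a suitable unit of the scale.

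\appendix
\section*{Appendix}

Throughout, $\|\bA\|=\max_{i,j}|\ln a_{ij}|$.

\begin{proof}[Proof of Proposition~\ref{pr:profile}]
(i) Let $u=e^{\|\bA\|}$, and let $\lambda$ and $v$ be the Perron eigenvalue and eigenvector of $\bA$. Then $\lambda/n\in[u^{-1},u]$ and $v_j/v_i\in[u^{-2},u^2]$. Comparing
\[
\tr(\bA^k)=\sum_{i,j}(\bA^{k-1})_{ij}\,a_{ji}
\qquad\text{with}\qquad
n\lambda^{k-1}=\sum_{i,j}(\bA^{k-1})_{ij}\,\frac{v_j}{v_i},
\]
we find $\tr(\bA^k)/\lambda^k\in[u^{-4},u^4]$. Applied to $\bA(b)$, this gives
\begin{equation}
\label{eq:kinf}
|\Lambda_k(\bA(b))-\Lambda_\infty(\bA(b))|\leq4b\|\bA\|/k,
\end{equation}
and proves joint continuity where $0<b<\infty$.

The expectation in (\ref{eq:mgf}) is an average of $n^k$ positive terms, so for finite $k$
\begin{equation}
\label{eq:binf}
bM_k(\bA)-\ln n\leq\Lambda_k(\bA(b))\leq bM_k(\bA).
\end{equation}
Letting $b\to\infty$ and using (\ref{eq:kinf}), we get $|M_k(\bA)-M_l(\bA)|\leq4\|\bA\|(1/k+1/l)$. Thus $M_k$ converges locally uniformly as $k\to\infty$. The limit is $M_\infty$, since repeating a cycle shows $M_{jk}\geq M_k$. Therefore (\ref{eq:binf}) also holds for $k=\infty$, and joint continuity at $b=\infty$ follows.

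To treat $b=0$, write $X_3(\bA)=r_{i_1i_2}+r_{i_2i_3}+r_{i_3i_1}$. The three terms are uncorrelated, because $\bR_{\bA}$ has zero row and column sums. Hence
\begin{equation}
\label{eq:var}
\Ex X_3(\bA)^2=6V(\bA),
\end{equation}
and $\Lambda_3(\bA(b))=b^2V(\bA)+O(b^3)$ as $b\to0$. Here and below the estimates are locally uniform in $\bA$. The matrix $\bA(b)/n$ differs by $O(b)$ from the symmetric matrix $\bJ_n/n$. By the Bauer--Fike theorem \citep[Section 6.3]{HJ1985}, each of its eigenvalues is within $O(b)$ of $0$ or $1$. Its trace is one, so for small $b$ only the Perron eigenvalue is close to $1$. Consequently $|\tr(\bA(b)^k)/\lambda_{\max}(\bA(b))^k-1|\leq n(Cb)^k\leq n(Cb)^3$, with $C$ independent of $k$. This gives $\Lambda_k(\bA(b))=\Lambda_\infty(\bA(b))+O(b^3)$ uniformly in $k$. Comparing with $k=3$, we obtain
\begin{equation}
\label{eq:bzero}
\Lambda_k(\bA(b))=b^2V(\bA)+O(b^3)\qquad\text{uniformly in }k\in K,
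\end{equation}
which proves joint continuity at $b=0$.

(ii) The consistent case is clear. If $\bA$ is inconsistent, some $3$-cycle has nonzero error, and by repeating an index so does some $k$-cycle for every $k$. By symmetry, (\ref{eq:mgf}) and (\ref{eq:var}), the numbers $V(\bA)$, $M_k(\bA)$ and $\Lambda_k(\bA(b))$ are positive for finite $k$. Finally, $M_\infty\geq M_3$, and $\lambda_{\max}>n$ for inconsistent matrices \citep{Saaty1977}.

(iii), (iv) By (i) it is enough to consider $k<\infty$ and $0<b<\infty$. There $k\Lambda_k(\bA(b))=\ln\Ex e^{bX_k(\bA)}=\ln\Ex\cosh(bX_k(\bA))$. This quantity is additive for independent sums, convex in $b$ with value $0$ at $b=0$, and monotone with respect to (\ref{eq:dom}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:cat}]
Replacing $\bA,\bB$ by $\bA(1/h),\bB(1/h)$, and in the end $\bC$ by $\bC(h)$, we may assume $h=1$. Let $\bT\in\mathcal{A}_3$ have $t_{12}=e$ and $t_{13}=t_{23}=1$. We show that $\bC=\bT^{\otimes m}$ works for all large $m$.

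Let $X$, $Y$ and $Z$ be independent copies of $X_k(\bA)$, $X_k(\bB)$ and $X_k(\bT^{\otimes m})$. They are symmetric and integer valued. We have to prove that, for large $m$,
\begin{equation}
\label{eq:goal}
\Pb(|X+Z|>t)\geq\Pb(|Y+Z|>t)
\end{equation}
for all $k\geq3$ and all integers $t\geq0$. The constants $\delta,D,C,b_0,H,Q$ below depend only on $\bA$ and $\bB$, and not on $k$ or $m$. For the last sentence of the proposition, read the proof with $k=3$ only.

\medskip\noindent\emph{Step 1: the law of $Z$.}
The characteristic polynomial of $\bT(b)$ is $\lambda^3-3\lambda^2-s$, where $s=e^b+e^{-b}-2$. The sum $P_k(s)$ of the $k$th powers of its roots satisfies
\[
P_0=P_1=3,\qquad P_2=9,\qquad P_k=3P_{k-1}+sP_{k-3}.
\]
By induction, for $k\geq3$ the polynomial $P_k$ has degree at most $\lfloor k/3\rfloor$, with $P_k(0)=3^k$ and $P_k'(0)=k3^{k-3}$.

To locate its zeros, take $\alpha\in[0,\pi/3)$ and put $\rho=3/(4\cos^2\alpha-1)$ and $r=2\rho\cos\alpha>\rho$. The numbers $-\rho$ and $re^{\pm \mathrm{i}\alpha}$ are the roots of the cubic for $s=-\rho^2(\rho+3)$, and this value decreases from $-4$ to $-\infty$ as $\alpha$ increases. We have
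\[
P_k(s)/r^k=2\cos k\alpha+(-\rho/r)^k.
\]
This has sign $(-1)^j$ at $\alpha=j\pi/k$ for $j=0,\dots,\lfloor k/3\rfloor$, where $\alpha$ is taken slightly below $\pi/3$ if $j=k/3$. Hence $P_k$ has $\lfloor k/3\rfloor$ zeros in $(-\infty,-4)$, and
\[
\Ex e^{bX_k(\bT)}=\prod_{j=1}^{\lfloor k/3\rfloor}\bigl(1-2c_j+2c_j\cosh b\bigr),\qquad 0<c_j<\frac14,\qquad\sum_jc_j=\frac{k}{27}.
\]
So $Z$ is distributed as a sum of $d=m\lfloor k/3\rfloor$ independent variables, each taking the values $-1,0,1$ with probabilities $c,1-2c,c$ for some $c\in(0,1/4)$. Its variance is
\[
\sigma^2=2mk/27.
\]
Let $\kappa(\theta)=\ln\Ex e^{\theta Z}$. With $N=1-2c+2c\cosh\theta\in[1,\cosh\theta]$, one summand contributes $2c\sinh\theta/N$ to $\kappa'$ and $(2c(1-2c)\cosh\theta+4c^2)/N^2$ to $\kappa''$. Therefore
\begin{equation}
\label{eq:kappa}
\kappa'(\theta)\leq\sigma^2\sinh\theta\quad(\theta\geq0),\qquad
\kappa''(\theta)\geq\sigma^2/\cosh^2\theta\quad(\theta\in\mathbb{R}).
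\end{equation}

Put $p(j)=\Pb(Z=j)$, and for integers $|j|<d$ define $\theta_j$ by $\kappa'(\theta_j)=j$. A theorem of \citet{Darroch1964} states that, if a finite sum of independent Bernoulli variables has an integer mean, then this integer is a most probable value. Following \citet{Pitman1997}, we apply it after exponential tilting. Since $cy^2+(1-2c)y+c$ has two negative zeros, $Z+d$ is distributed as a sum of independent Bernoulli variables. The same is true under the law of $Z$ proportional to $p(i)e^{\theta_ji}$, which has mean $j$. Hence
\begin{equation}
\label{eq:darroch}
p(i)\leq p(j)\,e^{\theta_j(j-i)}\qquad\text{for all integers $i,j$ with }|j|<d.
\end{equation}
In particular, $p$ is non-increasing on the nonnegative integers.

\medskip\noindent\emph{Step 2: estimates for $X$ and $Y$.}
By compactness, $\Phi_{\bA}-\Phi_{\bB}\geq\delta$ for some $\delta\in(0,1]$. Thus
\begin{equation}
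\label{eq:gap}
\ln\Ex e^{bX}-\ln\Ex e^{bY}\geq\delta k\psi(b)\qquad(b>0).
\end{equation}
Letting $b\to0$ and $b\to\infty$ gives
\begin{equation}
\label{eq:gap2}
\Delta:=\Ex X^2-\Ex Y^2\geq2\delta k,\qquad \max X-\max Y\geq\delta k.
\end{equation}
Let $D=\max\{\|\bA\|,\|\bB\|\}$, so that $|X|,|Y|\leq Dk$. Changing one index of a cycle changes its error by at most $4D$. The bounded differences inequality \citep{McDiarmid1989}, in its exponential form, gives $\Ex e^{bX}\leq e^{2D^2kb^2}$ for all real $b$. Taking $b=G/\sqrt{8D^2k}$, with $G$ an independent standard normal variable, and averaging over $G$, we get
\[
\Ex\exp\bigl(X^2/(16D^2k)\bigr)\leq\Ex e^{G^2/4}=\sqrt2 .
\]
The same holds for $Y$. Let $\Ex_b$ denote expectation under the law of $X$ tilted by $e^{bX}$. Since $\Ex e^{bX}\geq1$, Jensen's inequality gives $\Ex_b[X^2/(16D^2k)-bX]\leq\ln\sqrt2$. Moreover $bX\leq X^2/(32D^2k)+8D^2kb^2$. It follows that, for a constant $C$,
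\begin{equation}
\label{eq:mom}
\Ex X^4+\Ex Y^4\leq Ck^2,\qquad \Ex_bX^2\leq C(k+k^2b^2).
\end{equation}

Put $b_0=(\ln n)/\delta$ and $H=\cosh^2(b_0+2)$, and assume $2m/27\geq HD$. By (\ref{eq:kappa}),
\begin{equation}
\label{eq:slope}
\kappa''(\theta)\geq\sigma^2/H\geq Dk\qquad\text{for }|\theta|\leq b_0+2.
\end{equation}

\medskip\noindent\emph{Step 3: large values.}
Let $j\geq\kappa'(b_0+1)$ be an integer and put $i=j-\max X$. By (\ref{eq:slope}), $i\geq\kappa'(b_0)>0$. By the monotonicity of $p$ we have $\Pb(Y+Z=j)\leq p(j-\max Y)$, which vanishes if $j-\max Y>d$. Otherwise $i<d$ and $\theta_i\geq b_0$, so (\ref{eq:darroch}) and (\ref{eq:gap2}) give
\[
p(j-\max Y)\leq p(i)e^{-b_0\delta k}=p(i)n^{-k}\leq p(i)\,\Pb(X=\max X).
\]
In both cases
\begin{equation}
\label{eq:point}
\Pb(Y+Z=j)\leq\Pb(X+Z=j).
\end{equation}

\medskip\noindent\emph{Step 4: intermediate values.}
Choose $Q>0$ with $CH^3/Q^2\leq\delta/(2H)$. Let $j$ be an integer with $Q\sigma\leq j<\kappa'(b_0+1)$, and put $b=\theta_j\in(0,b_0+1)$. For integers $|x|\leq Dk$, (\ref{eq:slope}) shows that $\theta_{j-x}$ is defined, lies in $[-1,b_0+2]$, and satisfies $|\theta_{j-x}-b|\leq H|x|/\sigma^2$. Applying (\ref{eq:darroch}) at $j-x$ and at $j$, we obtain
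\[
p(j)\,e^{bx-Hx^2/\sigma^2}\leq p(j-x)\leq p(j)\,e^{bx}.
\]
Hence $\Pb(Y+Z=j)\leq p(j)\,\Ex e^{bY}$, while by Jensen's inequality
\[
\Pb(X+Z=j)\geq p(j)\,\Ex e^{bX}\exp\bigl(-H\,\Ex_bX^2/\sigma^2\bigr).
\]
We have $\psi(b)\geq b^2/H$. Also $Q\sigma\leq\kappa'(b)\leq\sigma^2Hb$ by (\ref{eq:kappa}), so that $1/\sigma^2\leq H^2b^2/Q^2$. Now (\ref{eq:gap}) and (\ref{eq:mom}) give
\[
\ln\frac{\Pb(X+Z=j)}{\Pb(Y+Z=j)}
\geq\delta k\psi(b)-\frac{CH(k+k^2b^2)}{\sigma^2}
\geq kb^2\left(\frac{\delta}{2H}-\frac{27CH}{2m}\right).
\]
This is nonnegative when $m\geq27CH^2/\delta$. Then (\ref{eq:point}) holds for all $j\geq Q\sigma$, and by symmetry (\ref{eq:goal}) holds for all $t\geq Q\sigma$.

\medskip\noindent\emph{Step 5: central values.}
Suppose that, along a sequence $m\to\infty$, (\ref{eq:goal}) fails for some $k$ and some $t<Q\sigma$, both depending on $m$. Then $\sigma\to\infty$, and along a subsequence $(t+\frac12)/\sigma\to\tau\in[0,Q]$. Let $W$ be the left side of (\ref{eq:goal}) minus its right side. By Fourier inversion,
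\[
W=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\sin((t+\frac12)u)}{\sin(u/2)}\;\Ex\cos(uZ)\,\bigl(\Ex\cos(uY)-\Ex\cos(uX)\bigr)\,du.
\]
We substitute $u=v/\sigma$ and consider the three factors.

The first factor, divided by $2t+1$, is bounded by one in absolute value and tends to $\sin(\tau v)/(\tau v)$, read as $1$ when $\tau v=0$. The second factor is a product of terms $1-2c(1-\cos u)$, by Step 1. It lies between $0$ and $e^{-\sigma^2(1-\cos u)}\leq e^{-2v^2/\pi^2}$, and it tends to $e^{-v^2/2}$ by the central limit theorem for uniformly bounded summands. For the third factor, Taylor's formula, (\ref{eq:gap2}) and (\ref{eq:mom}) give
\[
\left|\frac{\sigma^2}{\Delta}\bigl(\Ex\cos(uY)-\Ex\cos(uX)\bigr)-\frac{v^2}{2}\right|
\leq\frac{Ck^2v^4}{24\,\sigma^2\Delta}\leq\frac{Cv^4}{\delta m}.
\]
By dominated convergence,
\[
\frac{\sigma^3W}{(2t+1)\Delta}\longrightarrow\frac1{4\pi}\int_{-\infty}^{\infty}\frac{\sin\tau v}{\tau v}\,v^2e^{-v^2/2}\,dv=\frac{e^{-\tau^2/2}}{2\sqrt{2\pi}}>0 .
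\]
This contradicts $W<0$ and completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:unique}]
(i) Using factors $\bJ_m$, the hypothesis extends to matrices of different orders. Let $\bA,\bB$ be inconsistent. If $L(\bA)\geq L(\bB)$, then by continuity $L(\bA(s))=L(\bB)$ for some $s\in(0,1]$, and so $L'(\bA)\geq L'(\bA(s))=L'(\bB)$. Applied to $\bA^{\otimes p}$ and $\bB^{\otimes q}$, this shows that $L(\bA)/L(\bB)\geq q/p$ implies $L'(\bA)/L'(\bB)\geq q/p$. Hence $L'(\bA)/L'(\bB)\geq L(\bA)/L(\bB)$, and exchanging $\bA$ and $\bB$ gives equality. Both mixtures vanish on consistent matrices, so they are proportional. All the operations used preserve homogeneity.

(ii) Let $\gamma,\beta_k,\mu_k$ now denote the parameters of $L$ minus $c$ times those of $L'$. They are signed, $\sum_k(|\beta_k|+\int\psi\,d|\mu_k|)$ is finite, and the right side of (\ref{eq:mix}) vanishes on $\mathcal{A}$. It suffices to show that they are all zero, since (\ref{eq:norm}) then gives $c=1$.

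Fix $m\geq3$ and $s>0$. Let $\Gamma$ be the directed graph with $m+2$ vertices and the $m+2$ arcs
\[
u'\to u\to1\to2\to\dots\to m\to1 .
\]
Add $N\geq2$ isolated vertices. Define $\bA_N$, of order $n=N+m+2$, by $a_{ij}=N^s$ and $a_{ji}=N^{-s}$ for each arc $i\to j$, with all other entries equal to one. Put $q_k=1-1/k$ and $q_\infty=1$. Let $\chi_k=1$ if $k$ is a finite multiple of $m$, and $\chi_k=q_k$ otherwise.

For a $k$-cycle, let $j$ be the number of its positions which lie in $\Gamma$, and let $x$ be the number of its steps along arcs minus the number of its steps against arcs. Its error is $xs\ln N$. If $j=0$, then $x=0$. If $1\leq j<k$, then $x\leq j-1$. If $j=k$, the largest value of $x$ is $k\chi_k$: the value $k$ is attained exactly when $m$ divides $k$, and $k-1$ is attained by following $k-1$ arcs from $u'$ and then returning to $u'$. The cycles with $j$ prescribed entries in $\Gamma$ and all other entries outside $\Gamma$ form a fraction $(1+o(1))N^{-j}$ of all $k$-cycles. Therefore, writing $z_+=\max\{z,0\}$,
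\[
\frac{M_k(\bA_N)}{\ln N}=s\chi_k,\qquad
\lim_{N\to\infty}\frac{\Lambda_k(\bA_N(b))}{\ln N}=\frac1k\max(sbx-j)=(sb\chi_k-1)_+ ,
\]
where the maximum is over all $k$-cycles. The resulting values are also valid for $k=\infty$, by the definition of $M_\infty$ and by (\ref{eq:kinf}).

We need a bound which is uniform in $N$ and $k$. We always have $\Lambda_k(\bA_N(b))\leq sb\ln N$. The Frobenius norm of a positive matrix bounds its Perron eigenvalue and the $k$th root of the trace of its $k$th power. So, for $sb\leq1/2$,
\[
\Lambda_k(\bA_N(b))\leq\frac12\ln\Bigl(n^{-2}\sum_{i,j}a_{ij}^{2b}\Bigr)
\leq\frac{m+2}{n^2}\bigl(\cosh(2sb\ln N)-1\bigr)
\leq2(m+2)s^2b^2\,\frac{\ln^2N}{N}.
\]
Thus $\Lambda_k(\bA_N(b))/\ln N$ is at most a multiple of $\psi(b)$, with a factor depending only on $m$ and $s$. Dividing the last display by $b^2$ and letting $b\to0$ also shows that $V(\bA_N)\to0$. Define
\[
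G_k(s)=s\beta_k+\int_0^\infty(sb-1)_+\,d\mu_k(b),\qquad d_k(s)=G_k(s)-G_k(q_ks).
\]
We evaluate (\ref{eq:mix}) at $\bA_N$, divide by $\ln N$ and use dominated convergence. The result is $\sum_{k\in K}G_k(\chi_ks)=0$, that is,
\begin{equation}
\label{eq:moebius}
\sum_{k\in K}G_k(q_ks)+\sum_{j\geq1}d_{jm}(s)=0\qquad\forall m\geq3,\ \forall s>0.
\end{equation}
Since $k|d_k(s)|\leq s|\beta_k|+s\int_{b>1/s}b\,d|\mu_k|$, the series $\sum_{k<\infty}k|d_k(s)|$ converges. Letting $m\to\infty$ shows that the first sum in (\ref{eq:moebius}) is zero. So $\sum_{j\geq1}d_{jm}(s)=0$ for all $m\geq3$. Fix $k\geq3$, take $m=rk$, multiply by the M\"obius function of $r$ and sum over $r\geq1$. The double series converges absolutely, and we obtain $d_k(s)=0$.

For finite $k$ we thus have $G_k(s)=G_k(q_k^{\,l}s)$ for every $l$, and the right side tends to zero as $l\to\infty$. So $G_k=0$, and then (\ref{eq:moebius}) gives $G_\infty=0$. It follows that $\beta_k+\int(b-z)_+\,d\mu_k(b)=0$ for all $z>0$ and $k\in K$. Letting $z\to\infty$ gives $\beta_k=0$, and taking the second distributional derivative in $z$ gives $\mu_k=0$. Finally $\gamma V=0$, so $\gamma=0$.
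\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:three}]
By Theorem~\ref{th:rep} and (\ref{eq:classical}), we must show that the mixtures satisfying A9 are exactly $\Lambda_\infty(\,\cdot\,(b))/\psi(b)$, $V$ and $\sum_k\beta_kM_k$.

\medskip\noindent\emph{Step 1: the effect of a neutral alternative.}
Let $\bA$ be homogeneous of order $n$. The rows of $(\ln a_{ij})$ have equal sums, which must be zero by skew-symmetry. Hence $\bR_{\bA^+}$ is $\bR_{\bA}$ bordered by zeros. Given a cycle of $\bA^+$, replace each occurrence of the new alternative, independently, by a uniformly random old one. This leaves the error unchanged in expectation, so some cycle of $\bA$ has an error at least as large. Every cycle of $\bA$ is also a cycle of $\bA^+$. Therefore
\begin{equation}
\label{eq:plus1}
V(\bA^+)=\frac{n^2}{(n+1)^2}V(\bA),\qquad M_k(\bA^+)=M_k(\bA)\quad(k\in K).
\end{equation}
All rows of $\bA$ have the same sum $\rho=\lambda_{\max}(\bA)$. Using an eigenvector $(1,\dots,1,x)$, we find that $\lambda=\lambda_{\max}(\bA^+)$ is determined by
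\begin{equation}
\label{eq:plus2}
\rho=\lambda-\frac{n}{\lambda-1},\qquad\lambda>1 .
\end{equation}
Equations (\ref{eq:plus1}) and (\ref{eq:plus2}), the latter applied to $\bA(b)$, show that the three listed types satisfy A9.

For the converse we need two more facts. By (\ref{eq:plus2}), $\lambda$ increases with $\rho$, and
\[
\frac{d\ln\lambda}{d\ln\rho}=\frac{1-n/(\lambda(\lambda-1))}{1+n/(\lambda-1)^2}
\]
has a positive increasing numerator and a decreasing denominator. So $\ln\lambda$ is a strictly convex function of $\ln\rho$. Next, let $k$ be finite. A $k$-cycle which visits the new alternative splits into runs of old alternatives. Summing over the entries of a run of length $j$ gives the sum of the entries of $\bA^{j-1}$, which is $n\rho^{j-1}$. Hence
\begin{equation}
\label{eq:plus3}
\tr\bigl((\bA^+)^k\bigr)=\tr(\bA^k)+\sum_{l=0}^{k-2}\eta_l\,\rho^l,
\end{equation}
where the coefficients $\eta_l\geq0$ depend only on $n$ and $k$. The cycle with no runs, and those with one run of length two, show that $\eta_0,\eta_1>0$.

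\medskip\noindent\emph{Step 2: a convexity argument.}
Let $L$ be a mixture satisfying A9, and let $\bA,\bB$ be homogeneous, of the same order, with $L(\bA)=L(\bB)$. The homogeneous matrices $\bA\otimes\bA$, $\bA\otimes\bB$ and $\bB\otimes\bB$ have the same order and the same value of $L$. By A9,
\[
L((\bA\otimes\bA)^+)+L((\bB\otimes\bB)^+)-2L((\bA\otimes\bB)^+)=0 .
\]
The terms in $V$ and $M_k$ cancel, by (\ref{eq:plus1}) and additivity. We are left with $\sum_k\int D_k\,d\mu_k=0$, where
\[
D_k(b)=\Lambda_k\bigl((\bA\otimes\bA)^+(b)\bigr)+\Lambda_k\bigl((\bB\otimes\bB)^+(b)\bigr)-2\Lambda_k\bigl((\bA\otimes\bB)^+(b)\bigr).
\]
We claim that $D_k(b)\geq0$, and that equality implies
\begin{equation}
\label{eq:ties}
\Lambda_\infty(\bA(b))=\Lambda_\infty(\bB(b))\qquad\text{and}\qquad\Lambda_k(\bA(b))=\Lambda_k(\bB(b)).
\end{equation}
Perron eigenvalues and traces of powers are multiplicative under Kronecker products. For $k=\infty$ the claim is therefore the strict convexity found in Step 1. For finite $k$, let $\rho_1,\rho_2$ be the Perron eigenvalues of $\bA(b),\bB(b)$, and let $t_1,t_2$ be the traces of their $k$th powers. By (\ref{eq:plus3}), $D_k(b)\geq0$ is the Cauchy--Schwarz inequality
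\[
\Bigl(t_1t_2+\sum_l\eta_l\rho_1^l\rho_2^l\Bigr)^2\leq\Bigl(t_1^2+\sum_l\eta_l\rho_1^{2l}\Bigr)\Bigl(t_2^2+\sum_l\eta_l\rho_2^{2l}\Bigr).
\]
Since $\eta_0,\eta_1>0$, equality forces $\rho_1=\rho_2$ and $t_1=t_2$. This proves the claim. As $D_k$ is continuous, (\ref{eq:ties}) holds at every point $b\in(0,\infty)$ of the support of $\mu_k$.

\medskip\noindent\emph{Step 3: some $\mu_k$ is nonzero.}
Let $b$ belong to the support of $\mu_k$. By Step 2 and Proposition~\ref{pr:unique}(i), on homogeneous matrices $L$ is proportional both to $\Lambda_\infty(\,\cdot\,(b))$ and to $\Lambda_k(\,\cdot\,(b))$. For the matrices of Example~\ref{ex:cyclic} this gives, with some $c>0$,
\begin{equation}
\label{eq:cyc}
L(\bC_x)=c\ln\frac{1+2\cosh bx}{3}\qquad(x>0).
\end{equation}
The right side is asymptotic to $cb^2x^2/3$ as $x\to0$, and to $cbx$ as $x\to\infty$. On the other hand, $L(\bC_x)\geq\gamma x^2V(\bC_1)+x\sum_l\beta_lM_l(\bC_1)$. Hence $\gamma=0$ and all $\beta_l=0$. The two asymptotic expressions also show that $L$ determines $b$. So all the measures $\mu_l$ are concentrated at the same point $b$.

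Suppose that $k$ is finite. Then $\Lambda_k(\bC_x)/\Lambda_\infty(\bC_x)$ is constant in $x$, and by (\ref{eq:bzero}) the constant is one. Thus $\tr(\bC_x^k)=(1+e^x+e^{-x})^k$ for all $x>0$. Every cycle error of $\bC_x$ is a multiple of $3x$, so the left side is a Laurent polynomial in $e^{3x}$. The right side contains $e^x$ with a positive coefficient, a contradiction. Hence only $\mu_\infty$ is nonzero, and $L$ is of type (a).

\medskip\noindent\emph{Step 4: all $\mu_k$ are zero.}
Now $L=\gamma V+\sum_k\beta_kM_k$. If $\gamma=0$, then $L$ is of type (c). If $\gamma>0$, then by (\ref{eq:plus1}) the difference $L(\bA)-L(\bA^+)$ is a positive multiple of $V(\bA)$ on the homogeneous matrices of each order. By A9 and Proposition~\ref{pr:unique}(i), $L$ is proportional to $V$ on homogeneous matrices. Since $V(\bC_x)$ is quadratic in $x$ and $M_k(\bC_x)$ is linear, all $\beta_k$ vanish, and $L$ is of type (b).
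\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:indep}]
The index $CI$ satisfies A1 and A5 \citep{BF2015}, and A7--A9 by Theorem~\ref{th:three}. For each of the four axioms we give an index which violates it and satisfies the other three and A5.
\begin{description}
\item[A1] Take a constant index.
\item[A7] Take $S(\bA)=n^{-4}\tr(\bR_{\bA}^4)$. It is continuous, and it satisfies A1 because $\bR_{\bA}$ is skew-symmetric. For $\bA\in\mathcal{A}_n$ and $\bB\in\mathcal{A}_m$ we have $\bR_{\bA\otimes\bB}=\bR_{\bA}\otimes\bJ_m+\bJ_n\otimes\bR_{\bB}$, and the two terms have zero product in either order. So $S$ is additive and satisfies A8. It satisfies A9 because $\bR_{\bA^+}$ is $\bR_{\bA}$ bordered by zeros when $\bA$ is homogeneous. For inconsistent $\bA$ and integers $s\geq2$, it ties $\bA^{\otimes s^4}$ with the matrix $\bA(s)\otimes\bJ_l$ of the same order. Every mixture has $L(\bA^{\otimes s^4})=s^4L(\bA)$, while $L(\bA(s))=O(s^2)$ since $\psi(sb)\leq s^2\psi(b)$. So $S$ is not equivalent to a mixture, and it violates A7 by Theorem~\ref{th:rep}.
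\item[A8] Take $I=(M_3^2+M_4^2)^{1/2}$, which satisfies A1, A5, A7 and, by (\ref{eq:plus1}), A9. The vector $(M_3,M_4)$ equals $(1,3/4)$ for $\bC_1$. It equals $(2/3,1)$ for the matrix of order four with $a_{12}=a_{23}=a_{34}=a_{41}=e$ and $a_{13}=a_{24}=1$. Using factors $\bJ_l$ and a suitable exponent, we obtain $\bA,\bB\in\mathcal{A}_{12}$ with $I(\bA)=I(\bB)$ whose vectors are not proportional. The strict triangle inequality gives $I(\bB\otimes\bA)<I(\bA\otimes\bA)$, contrary to A8.
\item[A9] Take $CI^*$. It is equivalent to the mixture $\Lambda_3$, which by the uniqueness in Theorem~\ref{th:rep} is not equivalent to any index listed in Theorem~\ref{th:three}.\qedhere
\end{description}
\end{proof}

\begin{thebibliography}{99}
\footnotesize

\bibitem[{Aguar\'on and Moreno-Jim\'enez(2003)}]{AM2003}
Aguar\'on J and Moreno-Jim\'enez J~M (2003). The geometric consistency index: Approximated thresholds. \emph{European Journal of Operational Research} \textbf{147}(1): 137--145.

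\bibitem[{Aubrun and Nechita(2009)}]{AubrunNechita2009}
Aubrun G and Nechita I (2009). Stochastic domination for iterated convolutions and catalytic majorization. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} \textbf{45}(3): 611--625.

\bibitem[{Birnbaum(1948)}]{Birnbaum1948}
Birnbaum Z~W (1948). On random variables with comparable peakedness. \emph{Annals of Mathematical Statistics} \textbf{19}(1): 76--81.

\bibitem[{Brunelli(2017)}]{Brunelli2017}
Brunelli M (2017). Studying a set of properties of inconsistency indices for pairwise comparisons. \emph{Annals of Operations Research} \textbf{248}(1): 143--161.

\bibitem[{Brunelli and Fedrizzi(2015)}]{BF2015}
Brunelli M and Fedrizzi M (2015). Axiomatic properties of inconsistency indices for pairwise comparisons. \emph{Journal of the Operational Research Society} \textbf{66}(1): 1--15.

\bibitem[{Brunelli and Fedrizzi(2019)}]{BF2019}
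Brunelli M and Fedrizzi M (2019). A general formulation for some inconsistency indices of pairwise comparisons. \emph{Annals of Operations Research} \textbf{274}(1--2): 155--169.

\bibitem[{Brunelli and Fedrizzi(2024)}]{BF2024}
Brunelli M and Fedrizzi M (2024). Inconsistency indices for pairwise comparisons and the Pareto dominance principle. \emph{European Journal of Operational Research} \textbf{312}(1): 273--282.

\bibitem[{Crawford and Williams(1985)}]{CW1985}
Crawford G and Williams C (1985). A note on the analysis of subjective judgment matrices. \emph{Journal of Mathematical Psychology} \textbf{29}(4): 387--405.

\bibitem[{Csat\'o(2018)}]{Csato2018}
Csat\'o L (2018). Characterization of an inconsistency ranking for pairwise comparison matrices. \emph{Annals of Operations Research} \textbf{261}(1--2): 155--165.

\bibitem[{Csat\'o(2019)}]{Csato2019}
Csat\'o L (2019). Axiomatizations of inconsistency indices for triads. \emph{Annals of Operations Research} \textbf{280}(1--2): 99--110.

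\bibitem[{Darroch(1964)}]{Darroch1964}
Darroch J~N (1964). On the distribution of the number of successes in independent trials. \emph{Annals of Mathematical Statistics} \textbf{35}(3): 1317--1321.

\bibitem[{Elsner and van den Driessche(2004)}]{Elsner2004}
Elsner L and van den Driessche P (2004). Max-algebra and pairwise comparison matrices. \emph{Linear Algebra and its Applications} \textbf{385}: 47--62.

\bibitem[{Fritz(2020)}]{Fritz2020}
Fritz T (2020). Characterizing the asymptotic and catalytic stochastic orders on topological abelian groups. arXiv:2004.13655.

\bibitem[{Goovaerts et al.(2004)}]{Goovaerts2004}
Goovaerts M~J, Kaas R, Laeven R~J~A and Tang Q (2004). A comonotonic image of independence for additive risk measures. \emph{Insurance: Mathematics and Economics} \textbf{35}(3): 581--594.

\bibitem[{Horn and Johnson(1985)}]{HJ1985}
Horn R~A and Johnson C~R (1985). \emph{Matrix Analysis}. Cambridge University Press: New York.

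\bibitem[{Koczkodaj(1993)}]{Koczkodaj1993}
Koczkodaj W~W (1993). A new definition of consistency of pairwise comparisons. \emph{Mathematical and Computer Modelling} \textbf{18}(7): 79--84.

\bibitem[{Koczkodaj and Szwarc(2014)}]{KS2014}
Koczkodaj W~W and Szwarc R (2014). On axiomatization of inconsistency indicators for pairwise comparisons. \emph{Fundamenta Informaticae} \textbf{132}(4): 485--500.

\bibitem[{Koczkodaj and Urban(2018)}]{KU2018}
Koczkodaj W~W and Urban R (2018). Axiomatization of inconsistency indicators for pairwise comparisons. \emph{International Journal of Approximate Reasoning} \textbf{94}: 18--29.

\bibitem[{McDiarmid(1989)}]{McDiarmid1989}
McDiarmid C (1989). On the method of bounded differences. In: \emph{Surveys in Combinatorics 1989} (pp.~148--188). Cambridge University Press: Cambridge.

\bibitem[{Mu et al.(2024)}]{Mu2024}
Mu X, Pomatto L, Strack P and Tamuz O (2024). Monotone additive statistics. \emph{Econometrica} \textbf{92}(4): 995--1031.

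\bibitem[{Obata and Shiraishi(2026)}]{OS2026}
Obata T and Shiraishi S (2026). Size independence of consistency index for pairwise comparison matrices in analytic hierarchy process. arXiv:2607.07950.

\bibitem[{Pant et al.(2024)}]{Pant2024}
Pant S, Kumar A and Mazurek J (2024). An overview and comparison of axiomatization structures regarding inconsistency indices' properties in pairwise comparisons methods. arXiv:2408.13297.

\bibitem[{Pel\'aez and Lamata(2003)}]{PL2003}
Pel\'aez J~I and Lamata M~T (2003). A new measure of consistency for positive reciprocal matrices. \emph{Computers and Mathematics with Applications} \textbf{46}(12): 1839--1845.

\bibitem[{Pitman(1997)}]{Pitman1997}
Pitman J (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. \emph{Journal of Combinatorial Theory, Series A} \textbf{77}(2): 279--303.

\bibitem[{Saaty(1977)}]{Saaty1977}
Saaty T~L (1977). A scaling method for priorities in hierarchical structures. \emph{Journal of Mathematical Psychology} \textbf{15}(3): 234--281.

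\bibitem[{Tran(2016)}]{Tran2016}
Tran N~M (2016). HodgeRank is the limit of Perron Rank. \emph{Mathematics of Operations Research} \textbf{41}(2): 643--647.

\end{thebibliography}
\end{document}
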